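# Key Capacity and Exact Stability Thresholds for Query-Driven Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Query-derived Erase Direction (QED) can amplify perturbations of a linear attention state when the keys are orthonormal. We ask whether a better choice of keys prevents this. Call a set of pairwise nonparallel keys stable if perturbations vanish for all queries, all token orders, and every scalar decay factor below one. Let $\lambda$ be the correction strength, $d$ the key dimension, and $L=1+\lambda^{-2}$. The largest stable set has exactly $\lfloor L\rfloor$ keys when $L<d+1$, and order $\sqrt{dL}$ keys otherwise. For $d\ll L\ll d^3$, our upper and lower bounds differ by less than 2.4%. Any larger set contains at most $d$ keys that, with one fixed query each and weak enough decay, amplify in every cyclic order and almost surely in random order. The upper bound follows from a geometric theorem: $N$ hyperplanes through the origin always bound a chamber of margin at most $\min\{N^{-1/2},\sqrt{\pi d/2}/N\}$. The lower bound follows from an exact stability criterion for root systems.

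## 1 Introduction

A linear attention head stores its context in a matrix of fixed size [1]. The delta rule edits this matrix along the current key [2], and Gated DeltaNet adds scalar forgetting [3]. These transitions never increase the Euclidean norm of a perturbation, whatever keys are used. QED [4] and Q-Delta [5] let the query influence what is erased, and this guarantee is lost.

Wang [6] showed that QED amplifies a periodic sequence of $d$ orthonormal keys when $\lambda\sqrt{d-1}>1$ and the decay is weak. The same work gives an exact test for one-step nonexpansiveness. For any fixed nonzero correction, that test fails as the decay factor approaches one, so it cannot distinguish good key sets from bad ones. Keys, however, can be designed, for example by quantizing them to a codebook. How many distinct keys can a head use before no design is safe?

This is an extremal problem for the joint spectral radius [7]. Similar oblique updates occur in the Kaczmarz method with a mismatched adjoint, which has been analyzed for a given system with random row selection [8]. We reduce instability to the existence of a narrow chamber in a hyperplane arrangement. Bezdek and Lángi [9] studied the smallest cell inradius in arrangements of great circles. Related bounds concern signed sums of unit vectors [10, 11] and the number of nonparallel columns of a well-conditioned matrix [12]. Section 3.2 compares these two kinds of bound with ours.

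We prove that the condition $\lambda\sqrt{N-1}>1$ destabilizes *every* set of $N$ keys, in every dimension. Thus the example in [6] is the most stable configuration of its size. When the dimension is limited, a second bound applies, and root systems nearly attain it. For separated keys we also give an explicit growth rate. To our knowledge, both the capacity bounds and the chamber inequality behind them are new.

## 2 Model and Problem Formulation

### 2.1 Homogeneous QED dynamics

We use the scalar-gate form of QED [4, 6] in dimension $d\ge2$. Token $t$ has a unit key $k_t$, a unit query $q_t$, an erase gate $\beta_t\in(0,1)$, and a decay factor $\alpha_t\in(0,1)$. The difference between two states with common inputs is multiplied at each step by

$$A_t=\alpha_tR_t,\qquad R_t=I-\beta_tk_t(k_t+\lambda q_t^\perp)^{\mathrm T},\qquad q_t^\perp=(I-k_tk_t^{\mathrm T})q_t. \tag{1}$$

Each $A_t$ has spectral radius $\rho(A_t)=\alpha_t$. We write $P_T=A_T\cdots A_1$, fix $\lambda>0$, and set

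$$L=1+\lambda^{-2}.$$

Vector norms are Euclidean, and matrix norms are spectral.

### 2.2 Dictionaries, capacity, and chamber margins

Replacing $(k_t,q_t)$ by $(-k_t,-q_t)$ does not change (1). We therefore define a *dictionary* to be a finite set $K=\{k_1,\dots,k_N\}$ of pairwise nonparallel unit vectors. It is *stable* if $P_T\to0$ for every sequence of keys from $K$, every sequence of queries and erase gates, and all decay factors with $\sup_t\alpha_t<1$. The *key capacity* $N^*(d,\lambda)$ is the largest size of a stable dictionary in $\mathbb R^d$.

The hyperplanes $k_i^\perp$ divide space into open cones called chambers. We identify a chamber with its sign vector $\sigma\in\{\pm1\}^N$ and define

$$r_\sigma=\max_{\|c\|=1}\min_i\sigma_ik_i^{\mathrm T}c,\qquad r(K)=\min_\sigma r_\sigma,\qquad z_\sigma=\sum_i\sigma_ik_i. \tag{2}$$

The *margin* $r_\sigma$ is the sine of the spherical inradius of the chamber. A maximizer $c_\sigma$ is its *center*. Centers lie in the span of $K$, so margins may be computed within that span.

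## 3 Recurrent Amplification on Arbitrary Dictionaries

### 3.1 Amplification from a narrow chamber

We point the key-orthogonal part of each query away from the center of one chamber. The resulting updates increase an indefinite quadratic form. The underlying identity is the one used in the Ostrowski–Reich theorem for relaxation methods [13].

**Proposition 1 (Amplification from a narrow chamber).** Let $K$ have a chamber of margin $r$. Fix $\beta\in(0,1)$ and $\varepsilon\in[0,1)$, put $\ell=\lambda\sqrt{1-\varepsilon^2}$, and suppose that

$$\gamma:=r\left(\ell\sqrt{1-r^2}-r\right)>0. \tag{3}$$

Then there are $m\le d$ keys in $K$, each with one unit query satisfying $q_i^{\mathrm T}k_i=\varepsilon$, that have the following properties under constant gates $\alpha,\beta$.

(a) Some sequence of these tokens satisfies $\|P_T\|\ge[\alpha(1+\beta\gamma)]^T$ for all $T$.

(b) For $\alpha$ close enough to one, the product of the $m$ transitions in any order has spectral radius greater than one.

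(c) For $\alpha$ close enough to one, $\|P_T\|$ grows exponentially almost surely under independent uniform sampling of the $m$ tokens.

*Proof.* Change signs so that the chamber has $\sigma_i=1$ for all $i$. Let $y$ be the point of $\operatorname{conv}K$ nearest the origin. Then $k_i^{\mathrm T}y\ge\|y\|^2$ for every $i$, while $\min_ik_i^{\mathrm T}c\le y^{\mathrm T}c\le\|y\|$ for every unit $c$. Hence $y=rc$, where $c$ is the center.

Every key with positive weight in a convex representation of $y$ lies in the affine hyperplane $\{x:x^{\mathrm T}c=r\}$. By Carathéodory's theorem, after relabeling,

$$rc=\sum_{i=1}^mp_ik_i,\qquad p_i>0,\qquad \sum_ip_i=1,\qquad k_i^{\mathrm T}c=r,\qquad m\le d. \tag{4}$$

Condition (3) gives $r<1$. Define

$$q_i=\varepsilon k_i-\sqrt{1-\varepsilon^2}\,\frac{c-rk_i}{\sqrt{1-r^2}},\qquad M=\left(1+\frac{\ell r}{\sqrt{1-r^2}}\right)I-\frac{\ell}{r\sqrt{1-r^2}}\,cc^{\mathrm T}.$$

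Each $q_i$ is a unit vector with $q_i^{\mathrm T}k_i=\varepsilon$, and $k_i+\lambda q_i^\perp=Mk_i$. Consequently,

$$R_i=I-\beta k_ik_i^{\mathrm T}M,\qquad k_i^{\mathrm T}Mk_i=1,\qquad Mc=-\nu c,\qquad \nu=\gamma/r^2>0. \tag{5}$$

All other eigenvalues of $M$ are positive.

For any $s$, equations (4) and (5) give

$$\sum_ip_i\,c^{\mathrm T}R_is=c^{\mathrm T}s-\beta r^2c^{\mathrm T}Ms=(1+\beta\gamma)\,c^{\mathrm T}s.$$

Start at $s=c$, and at each step choose an index whose term is at least this average. This proves (a).

Now let $Q(s)=-s^{\mathrm T}Ms$. Then $Q(c)=\nu$, $Q(s)\le\nu\|s\|^2$, and

$$Q(R_is)=Q(s)+\beta(2-\beta)(k_i^{\mathrm T}Ms)^2. \tag{6}$$

The space $V=\operatorname{span}(k_1,\dots,k_m)$ contains $c$ and is invariant under $M$ and every $R_i$. Let $\Pi$ be the product of $R_1,\dots,R_m$ in some order, and let $s\in V$. If $Q(\Pi s)=Q(s)$, every increment in (6) vanishes. The state then never moves, so $k_i^{\mathrm T}Ms=0$ for all $i$. This forces $Ms=0$ and hence $s=0$.

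Thus $Q(\Pi s)-Q(s)$ is positive definite on $V$. There is a $\delta>0$, common to the finitely many orders, such that

$$Q(\Pi s)\ge Q(s)+\delta\|s\|^2\ge(1+\delta/\nu)\,Q(s),\qquad s\in V.$$

Iterating from $c$ gives $\rho(\Pi)\ge\sqrt{1+\delta/\nu}$, which proves (b).

For (c), divide time into blocks of length $m$. Almost surely, the blocks equal to $(1,\dots,m)$ have frequency $m^{-m}$. Each multiplies $Q$ by at least $1+\delta/\nu$, and no other step decreases $Q$. This gives a deterministic positive lower bound on the growth exponent without decay. The exponent remains positive for $\alpha$ near one. □

The queries are a fixed linear image of the keys, since $q_i=[\varepsilon I+\lambda^{-1}(M-I)]k_i$. For an orthonormal basis, $r=d^{-1/2}$, and we recover the queries and the mean growth factor of [6].

At $\varepsilon=0$, condition (3) is equivalent to $r^{-2}>L$. Therefore

$$K\text{ stable}\quad\Longrightarrow\quad r(K)^{-2}\le L. \tag{7}$$

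### 3.2 Existence of a narrow chamber

To turn (7) into a bound on $N$, we average over chambers with a density adapted to the dictionary.

**Theorem 1 (Narrow chamber inequality).** Every dictionary of $N$ keys in $\mathbb R^d$ satisfies

$$\boxed{\;r(K)^{-2}\ \ge\ \max\left\{N,\ \ \frac{2N^2}{\pi d}+\left(\frac4\pi-1\right)N\right\}.\;} \tag{8}$$

Moreover, $r(K)^{-2}=N$ holds exactly when $K$ is orthonormal.

We use one classical estimate. Put $b=2/\pi$ and $b'=4/\pi-1$. For $\tau>0$, let $H(\tau)$ be the reciprocal of the Mills ratio $\int_0^\infty e^{-\tau y-y^2/2}\,dy$. Boyd's inequality [14] states that

$$H(\tau)\ge\frac{2\tau+\sqrt{(\pi-2)^2\tau^2+2\pi}}{\pi},\qquad\text{and hence}\qquad (H-\tau)(H-b'\tau)\ge b. \tag{9}$$

A short verification appears in the Supplementary Material.

*Proof of Theorem 1.* Work in $V=\operatorname{span}K$, of dimension $n\le d$. Let $X$ have probability density

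$$f(x)\propto e^{-h(x)},\qquad h(x)=\sum_i|k_i^{\mathrm T}x|.$$

Write $\phi_i=2\int_{k_i^\perp}f$ for the density of $|k_i^{\mathrm T}X|$ at zero, and put $\mu_i=\mathbb E|k_i^{\mathrm T}X|$. Differentiating $\int e^{-th}=t^{-n}\int e^{-h}$ at $t=1$ gives

$$\sum_i\mu_i=n. \tag{10}$$

*Step 1: margins and boundary mass.* Let $w_\sigma$ be the probability of chamber $\sigma$. Let $a_{\sigma i}$ be the integral of $f$ over its facet in $k_i^\perp$, or zero if there is no such facet. Inside the chamber, $\nabla f=-z_\sigma f$. Since $f$ decays exponentially, the divergence theorem gives

$$w_\sigma z_\sigma=\sum_ia_{\sigma i}\,\sigma_ik_i. \tag{11}$$

The keys are nonparallel, so almost every point of $k_i^\perp$ borders exactly two chambers. Their signs differ only at index $i$. In particular, $\sum_\sigma a_{\sigma i}=\phi_i$. Put $\Phi=\sum_i\phi_i$.

Take the inner product of (11) with $z_\sigma$, using

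$$\sigma_ik_i^{\mathrm T}z_\sigma=1+\sum_{j\ne i}\sigma_i\sigma_jk_i^{\mathrm T}k_j.$$

The last sum takes opposite values on the two sides of each facet. Summing over chambers therefore gives $\sum_\sigma w_\sigma\|z_\sigma\|^2=\Phi$.

Next take the inner product of (11) with $c_\sigma$ and sum over chambers. By the Cauchy–Schwarz inequality,

$$r(K)\,\Phi\le\sum_\sigma w_\sigma\|z_\sigma\|\le\sqrt\Phi. \tag{12}$$

We conclude that

$$r(K)^{-2}\ge\Phi=\sum_\sigma w_\sigma\|z_\sigma\|^2. \tag{13}$$

*Step 2: the marginals.* We claim that, for each $i$,

$$\phi_i\ge1,\qquad \phi_i\ge b'+b/\mu_i, \tag{14}$$

and that $\phi_i=1$ only if $k_i$ lies outside the span of the other keys. The density of $k_i^{\mathrm T}X$ is proportional to

$$e^{-|t|}g_i(t),\qquad g_i(t)=\int_{k_i^{\mathrm T}x=t}\ \prod_{j\ne i}e^{-|k_j^{\mathrm T}x|}\,dx.$$

Suppose first that the other keys do not span $V$. Translation along their common orthogonal direction shows that $g_i$ is constant. Then $\phi_i=\mu_i=1$, and (14) holds because $b+b'<1$.

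Otherwise we use a Gaussian mixture representation, a standard device for marginals and sections (see [15]):

$$e^{-|t|}=\int_0^\infty e^{-\omega t^2/2}\,\frac{e^{-1/(2\omega)}}{\sqrt{2\pi\omega^3}}\,d\omega .$$

Apply this to each factor in $g_i$. For fixed positive $\omega_j$, the integrand is a multiple of a nondegenerate centered Gaussian density on $V$. Its integral over $\{k_i^{\mathrm T}x=t\}$ is a positive multiple of $e^{-t^2/(2\tau^2)}$ for some $0<\tau<\infty$. By Tonelli's theorem, the density of $|k_i^{\mathrm T}X|$ is a probability mixture of the densities

$$\frac{H(\tau)}{\tau}\,e^{-t-t^2/(2\tau^2)},\qquad t\ge0.$$

Such a component has value $\phi=H/\tau$ at zero. Integrating its derivative shows that its mean $\mu$ satisfies $\phi=1+\mu/\tau^2$. Hence $\phi>1$, and (9) gives

$$(\phi-b')\mu=(H-b'\tau)(H-\tau)\ge b.$$

Both the value at zero and the mean are linear in the mixture. Jensen's inequality for $1/\mu$ now proves the claim.

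*Step 3: summation.* Equations (10) and (14) give $\Phi\ge N$ and

$$\Phi\ge b'N+b\sum_i\mu_i^{-1}\ge b'N+bN^2/n.$$

Together with (13), this proves (8).

Suppose that $r(K)^{-2}=N$. Then every $\phi_i$ equals one, so the keys are independent and all $2^N$ sign vectors are chambers. Equality holds in (12), so $\|z_\sigma\|^2$ is constant on these sign vectors. Its coefficient of $\sigma_i\sigma_j$ is $2k_i^{\mathrm T}k_j$, which must therefore vanish for $i\ne j$. Conversely, every chamber of an orthonormal dictionary has margin $N^{-1/2}$. □

Some signed sum of $N$ unit vectors is known to have squared norm at least $2N^2/(\pi d)$ [10], and at least $2N-d$ when $N\ge d$ [11]. A large signed sum does not force a comparably narrow chamber. For example, the keys $(e_0+e_i)/\sqrt2$ have a sum of squared norm $N(N+1)/2$. Their Gram matrix is at least $I/2$, so $r(K)^{-2}\le2N$.

Kroeker and Lund [12] bound the number of nonparallel real columns by $O(d^2)$ times the circuit imbalance. For a dictionary, that imbalance is at most $1/r(K)$, so their theorem yields $r(K)=O(d^2/N)$. Theorem 1 gives $O(\sqrt d/N)$, which Section 4 shows to be the correct order.

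### 3.3 Growth rate for separated keys

The rate in (3) becomes small when the chamber is extremely narrow, as happens with nearly parallel keys. Under a separation assumption, we can find a chamber of intermediate width.

**Proposition 2 (Explicit growth rate).** Suppose that $1-(k_i^{\mathrm T}k_j)^2\ge\theta^2$ for all $i\ne j$, where $\theta>0$. Suppose also that $K$ has at least

$$N_0=\left\lceil\min\{5\sqrt{dL},\,25L\}\right\rceil$$

keys. For any constant gates $\alpha,\beta\in(0,1)$, some token sequence with keys in $K$ satisfies

$$\|P_T\|\ge\left[\alpha\left(1+\frac{\beta\theta}{7N_0^2}\right)\right]^T\quad\text{for all }T. \tag{15}$$

*Proof.* Keep exactly $N=N_0$ keys and work in their span. Its dimension satisfies $2\le n\le\min\{d,N\}$, so $N\ge5\sqrt{nL}$. Put $\tau=\theta/(4N)$.

Let $Y$ be standard Gaussian on $k_i^\perp$. For $j\ne i$, the variable $k_j^{\mathrm T}Y$ has standard deviation at least $\theta$. A union bound gives

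$$\Pr\left(\min_{j\ne i}|k_j^{\mathrm T}Y|<\tau\right)\le\sqrt{2/\pi}\,N\tau/\theta<1/5.$$

Markov's inequality gives $\Pr(\|Y\|^2>4(n-1))\le1/4$. With probability at least $11/20$, neither event occurs. The points $Y\pm\tau k_i/2$ then lie in the two chambers bordering $Y$. They have norm at most $2\sqrt n$ and distance at least $\tau/2$ from every hyperplane. Both chambers therefore have margin at least

$$r_0=\frac{\theta}{16N\sqrt n}.$$

Let $g$ be the standard Gaussian density in dimension $n$. Its integral over each hyperplane is $(2\pi)^{-1/2}$. Thus the chambers of margin at least $r_0$ have total boundary integral at least

$$\frac{11}{20}\cdot\frac{2N}{\sqrt{2\pi}}>\frac{2N}5.$$

The divergence theorem for the vector field $g\,c_\sigma$ gives $r_\sigma\int_{\partial\sigma}g\le\int_\sigma\|x\|g$. The right sides sum to at most $\sqrt n$. Some chamber therefore has margin $r$ with

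$$r_0\le r\le\frac{5\sqrt n}{2N}\le\frac1{2\sqrt L}.$$

For this chamber, $\lambda\sqrt{1-r^2}\ge\lambda\sqrt{1-1/L}=L^{-1/2}$. At $\varepsilon=0$, we obtain

$$\gamma\ge\frac{r_0}{2\sqrt L}\ge\frac{5\theta}{32N^2}\ge\frac{\theta}{7N^2}.$$

Proposition 1(a) completes the proof. □

## 4 Exact Stability Criteria and Key Capacity

### 4.1 Reflection dictionaries

Call $K$ a *reflection dictionary* if each reflection $I-2kk^{\mathrm T}$ with $k\in K$ preserves $K\cup(-K)$. These are the root systems of finite reflection groups, with all roots scaled to unit length and one sign chosen for each. The group acts transitively on chambers [16, Chapter 1]. Hence $\|z_\sigma\|$ has a common value, which we denote by $\kappa(K)$.

**Theorem 2 (Exact criterion for reflection dictionaries).** For a reflection dictionary,

$$\boxed{\;K\text{ is stable}\iff\kappa(K)^2\le L.\;} \tag{16}$$

If this condition holds and $K$ spans $\mathbb R^d$, then $\|P_T\|\le\kappa(K)\prod_{t\le T}\alpha_t$ for every token sequence.

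*Proof.* Equation (13) gives $r(K)^{-2}\ge\kappa^2$, so necessity follows from (7).

Assume that $\kappa^2\le L$. We show that every $R_t$ preserves the zonotope

$$Z=\sum_{k\in K}[-k,k].$$

Its vertices are the vectors $z_\sigma$, so every point of $Z$ has norm at most $\kappa$.

Fix $k\in K$ and write $Z=[-k,k]+Z'$, where $Z'$ is the sum of the other segments. Reflection in $k^\perp$ preserves $Z'$. By convexity, orthogonal projection onto $k^\perp$ maps $Z'$ into itself. For $s\in Z$, the point $y=(I-kk^{\mathrm T})s$ therefore belongs to $Z'$, and

$$y+[-k,k]\subseteq Z.$$

In particular, $\|y\|^2+1\le\kappa^2\le L$, so $\lambda\|y\|\le1$. For any unit query $q$ and erase gate $\beta$, the updated vector is

$$(1-\beta)s+\beta\left[y-\lambda(q^{\mathrm T}y)k\right].$$

The bracketed vector lies in $y+[-k,k]$, so the updated vector lies in $Z$.

Next we show that $Z$ contains the unit ball of $V=\operatorname{span}K$. The matrix $F=\sum_{k\in K}kk^{\mathrm T}$ commutes with each reflection. Every key $k$ is therefore an eigenvector of $F$, with eigenvalue $k^{\mathrm T}Fk\ge1$. Hence $F\succeq I$ on $V$. For a unit vector $x\in V$, the support function of $Z$ satisfies

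$$\sum_k|k^{\mathrm T}x|\ge x^{\mathrm T}Fx\ge1.$$

It follows that every product of the $R_t$ has norm at most $\kappa$ on $V$. This proves the assertion when $V=\mathbb R^d$.

In general, $R_t-I$ has range in $V$ and norm at most $\sqrt{1+\lambda^2}$. The identity

$$R_T\cdots R_1=I+\sum_{t=1}^TR_T\cdots R_{t+1}(R_t-I)$$

bounds the norm of the product by $1+T\kappa\sqrt{1+\lambda^2}$. Any uniform decay factor below one then gives $P_T\to0$. □

We need three families. In each case, $\kappa$ is obtained by summing the keys with the signs of one chamber.

| Dictionary | Rank | Keys | $\kappa^2$ |
|---|---|---|---|
| Orthonormal set | $n$ | $n$ | $n$ |
| $I_2(m)$: $m\ge2$ equally spaced lines in a plane | $2$ | $m$ | $1/\sin^2(\pi/(2m))$ |
| $A_n$: $(e_i-e_j)/\sqrt2$ for $0\le i<j\le n$ | $n$ | $n(n+1)/2$ | $n(n+1)(n+2)/6$ |

For $A_n$, the sum is $(n,n-2,\dots,-n)/\sqrt2$. A union of reflection dictionaries in mutually orthogonal subspaces is again a reflection dictionary, and the values of $\kappa^2$ add.

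### 4.2 Capacity bounds

**Theorem 3 (Key capacity).** Write $N^*=N^*(d,\lambda)$. For all $d\ge2$ and $\lambda>0$,

$$N^*\le L,\qquad \frac{2(N^*)^2}{\pi d}+\left(\frac4\pi-1\right)N^*\le L. \tag{17}$$

These bounds are complemented as follows.

(a) If $L<d+1$, then $N^*=\lfloor L\rfloor$. Any stable dictionary with exactly $L$ keys is orthonormal.

(b) If $L\ge d$, then $\tfrac12\sqrt{dL}\le N^*\le\sqrt{\pi dL/2}$.

(c) If $L/d\to\infty$ and $L/d^3\to0$, then

$$\sqrt{3/2}-o(1)\le\frac{N^*}{\sqrt{dL}}\le\sqrt{\pi/2}.$$

(d) If $d=2$, then $N^*=\lfloor\pi/(2\arctan\lambda)\rfloor$.

*Proof.* Equation (7) and Theorem 1 give (17), the uniqueness statement in (a), and the upper bounds in (b) and (c). All lower bounds use Theorem 2.

For (a), take $\lfloor L\rfloor$ orthonormal keys.

For (b), put $p=\lfloor d/2\rfloor\ge d/3$ and $x=\sqrt{p/L}\le1/\sqrt2$. Take $p$ orthogonal copies of $I_2(m)$, where $m=\lfloor\pi/(2\arcsin x)\rfloor$. Then $\kappa^2\le p/x^2=L$. Convexity of $\arcsin$ gives $\pi/(2\arcsin x)\ge\sqrt2/x\ge2$. Rounding down a number that is at least two retains at least two thirds of it. The number of keys is therefore

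$$pm\ge\frac{2\sqrt2}{3}\sqrt{pL}\ge\frac12\sqrt{dL}.$$

For (c), put $n=\lfloor\sqrt{6L/d}\rfloor-2$, so that $n\to\infty$ and $n/d\to0$. Take $\lfloor d/n\rfloor$ orthogonal copies of $A_n$. Then $\kappa^2\le d(n+2)^2/6\le L$, and the number of keys is at least

$$(d-n)n/2=(1-o(1))\sqrt{3dL/2}.$$

For (d), any $N$ lines through the origin bound a sector of angle at most $\pi/N$. Thus $r(K)\le\sin(\pi/(2N))$. Since $L^{-1/2}=\sin(\arctan\lambda)$, equation (7) gives $N\le\pi/(2\arctan\lambda)$. Every such $N$ is attained by $I_2(N)$, or by a single key when $N=1$. □

The ratio of the two constants in (c) is $\sqrt{\pi/3}<1.024$.

## 5 Numerical Values

Table 1 evaluates Theorem 3 at $d=128$, the head dimension used in [4]. That study initializes the correction strength near $0.03$ and reports trained means near $0.10$ and $0.12$. The value $0.24$ is the stress test of [6]. All entries follow from the formulas above, without simulation.

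Table 1. Key capacity in dimension 128

| $\lambda$ | $L$ | $N^*$ | Dictionary giving the lower bound |
|---|---|---|---|
| 0.24 | 18.36 | 18 | Orthonormal |
| 0.12 | 70.44 | 70 | Orthonormal |
| 0.10 | 101 | 101 | Orthonormal |
| 0.03 | 1112.11 | 428 to 446 | 18 copies of $A_6$ and 5 copies of $A_4$ |

The dictionary in the last row has rank 128 and $\kappa^2=1108$. In the first three rows, increasing the dimension would not permit a single additional key.

For an explicit rate, take $\lambda=0.24$ and $\beta=0.8$. By Proposition 2, any 243 keys in dimension 128 whose lines are at least $30^\circ$ apart admit exponential growth whenever $1-\alpha\le9\times10^{-7}$. For comparison of scale, the pretrained head selected in [6] has mean $1-\alpha_t$ of order $10^{-7}$.

## 6 Discussion and Conclusion

The ordinary delta rule is stable on the whole sphere of keys. Any nonzero QED correction reduces the capacity to a finite number, of order $\min\{L,\sqrt{dL}\}$. A head that uses more keys can guarantee stability only by restricting its queries or token orders, or by keeping its decay factor away from one. A root system satisfying (16) needs none of these restrictions, even though individual transitions expand the Euclidean norm.

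These are worst-case statements, and they do not predict the behavior of trained queries on natural text. The upper bounds also apply to channel-wise gates, which include scalar gates as a special case. The stable constructions are proved only for scalar gates. We do not claim that the rate in (15) is optimal.

The exact capacity remains open when $d\ge3$ and $L\ge d+1$. The dictionaries $A_n$ suggest the sharper inequality

$$r(K)^{-2}\ge\frac{2N^2}{3d}+\frac N3,$$

which we have not proved. It would close the remaining gap in Theorem 3(c).

## Supplementary Material

We verify (9). Let $U(\tau)$ be the claimed lower bound on $H(\tau)$. It is the larger root of $(U-\tau)(U-b'\tau)=b$. Define

$$D(\tau)=\frac{e^{-\tau^2/2}}{U(\tau)}-\int_\tau^\infty e^{-x^2/2}\,dx.$$

The inequality $H\ge U$ is equivalent to $D\ge0$. We have $D(0)=D(\infty)=0$, and $D'$ has the sign of $U(U-\tau)-U'$.

The quantity $y=(U-\tau)^2$ decreases from $b$ to zero as $\tau$ increases. The defining quadratic and the identity $b'=2b-1$ give

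$$U(U-\tau)-U'=\frac{b-b'y}{1-b'}-\frac{b+b'y}{b+y}=\frac{b'(b-y)(y-y_1)}{(1-b')(b+y)},\qquad y_1=\frac{2\pi-6}{4-\pi}\in(0,b).$$

Thus $D$ first increases and then decreases, so $D\ge0$.
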